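# SHARP RESOLUTION LIMITS OF GAUSSIAN BALANCING WEIGHTS FOR CONFORMAL CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel balancing weights adapt conformal prediction to covariate shift without using responses. On a circle, Gaussian-kernel weights with a particular ridge schedule are known to miss a shift of frequency $\log n$. We ask how fine a shift they can correct when the penalty is chosen as well as possible. The limit turns out to be the polynomial degree at which the two samples can no longer be balanced, so it depends on parts of the sample unrelated to the shift. The threshold frequency is $n/\log n$ on the circle, $\sqrt n$ when the same angle is recorded in an interval, and $n^{1/(2d)}$ on a cube. A single out-of-range target observation lowers it to $\log n$. Below the threshold, unpenalized weights attain nominal coverage. Above it, coverage converges to that of unweighted calibration, simultaneously for all convex symmetric penalties and all length scales above a vanishing cutoff. Matérn kernels of integer Sobolev order behave differently: on the cube they correct every frequency $o((n/\log n)^{1/d})$, even with $n^{1-\epsilon}$ outliers.

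## 1 INTRODUCTION

Conformal prediction remains valid under covariate shift if calibration scores are weighted by the density ratio (Tibshirani et al., 2019). When the ratio is unknown, weights can be fitted by minimizing a kernel discrepancy between source and target covariates (Huang et al., 2007; Laghuvarapu et al., 2026). Coverage then depends on which shifts the fitted weights detect.

Anonymous (2027) studies this dependence for a shift of frequency $K$ on a circle. With $K=\lceil\log n\rceil$ and a ridge of order $\log n/n$, Matérn weights reach the nominal coverage $0.90$, while Gaussian weights stay at the unweighted value $0.86$. That analysis compares the $K$th kernel eigenvalue with the ridge. Its condition for success requires the eigenvalue to dominate $1/n$, which allows only $K=O(\log n/\log\log n)$ for the Gaussian kernel and $K=o(n^{1/4})$ for Matérn-$3/2$. Its condition for failure requires the ridge to dominate $1/n$.

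This leaves a basic question open: does the failure belong to the kernel or to the ridge? We show that on the circle it belongs to the ridge. Without one, the same Gaussian kernel corrects every frequency $o(n/\log n)$. However, add one irrelevant covariate that is uniform on $[-1,1]$, and one target observation on which that covariate equals $1.01$. A logarithmic barrier returns, and now no penalty removes it.

There are three main results. **(i) An obstruction principle.** If some degree-$L$ polynomial imbalance is unavoidable, then all Gaussian balancing weights are approximately mixtures of indicators of polynomial level sets of degree $O(L)$. This limits how far they can move the score distribution. **(ii) Sharp thresholds.** We determine the order of the largest correctable frequency for any combination of uniform periodic and interval covariates, with and without an outlier. **(iii) Locality of Matérn balancing.** On a cube, a polynomial ridge gives Matérn weights nearly the resolution of the sample spacing, and outliers do not reduce it.

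Appendix A discusses related work and the origins of the techniques. Appendices B–E contain the proofs.

## 2 SETUP AND CALIBRATION TARGET

### 2.1 Weighted score calibration

Let $(X_i,S_i)_{i=1}^n$ be iid source covariates in $\mathbb R^N$ and their conformity scores. Write $P$ for the covariate law, $\widehat P$ for its empirical version, and $h_s(x)=\Pr(S\le s\mid X=x)$. The target has covariate law $Q$ and the same $h_s$, so the two score distribution functions are $F_{\rm src}(s)=Ph_s$ and $F_{\rm tar}(s)=Qh_s$. Let $\widehat Q$ be the empirical law of the unlabeled target covariates.

Weights lie in the capped simplex
$$\Delta=\Big\{\pi\in\mathbb R^n:0\le\pi_i\le B/n,\ \textstyle\sum_i\pi_i=1\Big\}.$$
Put $\widehat P_\pi=\sum_i\pi_i\delta_{X_i}$ and $\widehat F_\pi(s)=\sum_i\pi_i\mathbf 1\{S_i\le s\}$. Calibration at level $0.90$ uses the cutoff $\widehat q_\pi=\inf\{s:\widehat F_\pi(s)\ge0.9\}$. Its target coverage is
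$$\operatorname{cov}(\pi)=F_{\rm tar}(\widehat q_\pi).$$

### 2.2 Oscillatory shifts with periodic and linear covariates

Let $t$ be uniform on $[-1,1)^d$. Among its coordinates, $d_0$ are *periodic* and recorded as $(\cos\pi t_j,\sin\pi t_j)$. The other $d_1=d-d_0$ are *linear* and recorded as $t_j$. This defines $X\sim P$. For a positive integer $K=K_n$, set
$$g_K=\cos(\pi Kt_1),\qquad dQ/dP=1+0.8g_K.$$
The first coordinate may be of either type. Given $X$, the score is $\mathrm{Unif}(2,3)$ with probability $(1+g_K)/2$ and $\mathrm{Unif}(0,1)$ otherwise. Hence
$$h_s=F_{\rm src}(s)+\beta_sg_K,\qquad F_{\rm tar}(s)=F_{\rm src}(s)+0.4\beta_s,\qquad|\beta_s|\le\tfrac12.\tag{1}$$
The source $0.90$-quantile is $2.8$, and $F_{\rm tar}(2.8)=0.86$. The case $(d_0,d_1)=(1,0)$ is the circular model of Anonymous (2027) with zero-centered scores. We fix $d$ and a cap $B>1.8$; that paper uses $B=5$.

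In the **clean design**, the target sample consists of $n$ independent draws from $Q$, independent of the source sample. In the **outlier design**, $d_1\ge1$ and the target sample contains one additional fixed point, which has a linear coordinate outside $[-1,1]$. Coverage is always evaluated under $Q$.

## 3 BALANCING WEIGHTS AND POLYNOMIAL BALANCE

### 3.1 Ridge fits and general penalties

For a kernel $k$ with $k(x,x)=1$ and reproducing kernel Hilbert space (RKHS) norm $\|\cdot\|$, define
$$\nu_\pi=\widehat Q-\widehat P_\pi,\qquad f_\pi=\int k(\cdot,x)\,d\nu_\pi(x),\qquad D(\pi)=\|f_\pi\|.$$
Thus $D$ is the maximum mean discrepancy, and $\nu_\pi g=\langle f_\pi,g\rangle$ for $g$ in the RKHS. For $\lambda,\xi\ge0$, a **$(\lambda,\xi)$-fit** is a vector in $\Delta$, computed from covariates alone, that minimizes
$$D^2(\pi)+\lambda n\sum_i\pi_i^2$$
to within $\xi$. Since $n\sum_i\pi_i^2\le B$ on $\Delta$, every such fit satisfies
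$$D^2(\pi)\le\min_\Delta D^2+B\lambda+\xi.\tag{2}$$

The negative results cover a larger range of penalties. Let $k_\ell(x,y)=\exp\{-|x-y|^2/(2\ell^2)\}$. Define $\mathcal G(\ell_0)$ as the set of all exact minimizers over $\Delta$ of
$$D^2(\pi)+\Omega(\pi),\tag{3}$$
where the kernel is any $k_\ell$ with $\ell\ge\ell_0$, and $\Omega:\Delta\to(-\infty,\infty]$ is any convex, permutation-invariant function that is not identically infinite. This includes zero, ridge and entropy penalties, smaller caps, and constraints on effective sample size. A bound that is uniform over $\mathcal G(\ell_0)$ applies to every rule for selecting among these fits, even one that knows the target law.

### 3.2 Two critical degrees

Suppose that all covariates lie in a ball of radius $R$ about the origin. The smallest attainable moment imbalance up to degree $L$ is the value of a linear program,
$$e_L=\min_{\pi\in\Delta}\max_{|\alpha|\le L}\big|\nu_\pi(x/R)^\alpha\big|.$$
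It is nondecreasing in $L$. Define
$$L_0=\sup\{L:e_L=0\},\qquad L_1=\inf\{L\ge1:e_L\ge e^{-L}\}.$$
Exact balance is possible through degree $L_0$. From degree $L_1$ onward, it fails by at least an exponentially small margin. Neither degree involves a kernel or a response.

## 4 COVERAGE ANALYSIS

### 4.1 A general obstruction principle

This subsection does not use the model of Section 2.2. It needs only that polynomials are rarely very small under the source law.

**Assumption 1.** *A compact set $\mathcal X\subset\{|x|\le R\}$ contains the support of $P$ and all target covariates. There are $A,\gamma>0$ such that*
$$P\Big\{|q|\le\eta^M\sup_{\mathcal X}|q|\Big\}\le A\eta^\gamma$$
*for all $\eta>0$, all $M\ge1$, and all polynomials $q$ of degree at most $M$ that do not vanish identically on $\mathcal X$.*

With suprema over polynomials $q$ of degree at most $M$ and $s\in(-\infty,\infty]$, let
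$$\Gamma_M=\sup_{q,s}\big|P\big[\mathbf 1\{q>0\}\{h_s-F_{\rm src}(s)\}\big]\big|,$$
$$V_M=\sup_{q,s}\Big|\frac1n\sum_i\mathbf 1\{q(X_i)>0,S_i\le s\}-\Pr\{q(X)>0,S\le s\}\Big|.$$
The first quantity measures how much score variation a polynomial level set can capture. The second is a sampling error.

**Theorem 1.** *There is a constant $\tau_0$, depending only on $N$, with the following property. Under Assumption 1, if $L\ge L_1$ and $\tau=\ell_0^2L/R^2\ge\tau_0$, then*
$$\sup_{\pi\in\mathcal G(\ell_0)}\ \sup_s\big|\widehat F_\pi(s)-F_{\rm src}(s)\big|\le B\big\{\Gamma_{10L}+A\tau^{-\gamma/5}+4V_{10L}\big\}.\tag{4}$$

The comparison in (4) is with the *source* distribution, so a small right side means that weighting has done almost nothing to the scores. The inequality holds sample by sample. The target data enter it only through $L_1$ and $\mathcal X$. An obstruction at one location therefore limits the correction everywhere.

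### 4.2 Sharp resolution thresholds

Return to the model of Section 2.2. Put $d_*=d_0+2d_1$ and
$$K_*=\begin{cases}n^{1/d_*}&\text{in the clean design with }d_0=0,\\ (n/\log n)^{1/d_*}&\text{in the clean design with }d_0\ge1,\\ \log n&\text{in the outlier design.}\end{cases}$$

**Proposition 1.** *If $L=o(K_*)$, then $\Pr(L_0\ge L)\to1$. If $L/K_*\to\infty$, then $\Pr(L_1\le L)\to1$.*

Each linear covariate counts twice because a degree-$L$ polynomial resolves distances of order $L^{-2}$ near an endpoint. With a periodic covariate there are polynomially many equally difficult locations, which accounts for the logarithm. An outlier matters at degree $\log n$ because polynomials can grow exponentially outside an interval.

**Theorem 2.** *Consider the clean design or the outlier design.*

*(i) Suppose $K=o(K_*)$. For any fixed length scale, Gaussian $(\lambda,\xi)$-fits $\pi$ with $\lambda+\xi\le K_*^{-K_*}$ satisfy*
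$$\operatorname{cov}(\pi)\xrightarrow{p}0.90.$$

*(ii) Suppose $K/K_*\to\infty$ and $\ell_n^2\min(K,n^{1/d})\to\infty$. Then*
$$\sup_{\pi\in\mathcal G(\ell_n)}|\operatorname{cov}(\pi)-0.86|\xrightarrow{p}0.$$

The two parts meet at the same order, including logarithmic factors. Part (ii) covers every fixed grid of length scales and also allows them to shrink. Probabilities involving its supremum may be read as outer probabilities.

A similar collapse occurs without contamination if one covariate has normal tails.

**Corollary 1.** *In the clean design, append an independent $N(0,1)$ coordinate to every source and target covariate vector. If $K\ge(\log n)^{5d+10}$, then*
$$\sup_{\pi\in\mathcal G(1/\log n)}|\operatorname{cov}(\pi)-0.86|\xrightarrow{p}0.$$

### 4.3 Locality of Matérn balancing

Outliers leave an unavoidable discrepancy for Matérn kernels too. Their effect on the interior of the support is nevertheless negligible.

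**Theorem 3.** *Let $d_0=0$, and use a fixed Matérn kernel of smoothness $m-d/2$, where $m>d/2$ is an integer. Fix $\epsilon>0$. Add to the clean target sample at most $n^{1-\epsilon}$ points outside $[-1,1]^d$, chosen arbitrarily without reference to the responses. If*
$$K=o\{(n/\log n)^{1/d}\},\qquad\lambda+\xi=o(K^{-2m}),$$
*then $(\lambda,\xi)$-fits $\pi$ satisfy $\operatorname{cov}(\pi)\xrightarrow{p}0.90$.*

This includes Matérn-$3/2$ in every odd dimension. Table 1 collects the main cases.

Table 1: Orders of correctable frequency. Gaussian entries are sharp thresholds. Matérn entries are guarantees from Theorem 3.

| Covariates | Gaussian | Matérn |
|---|---|---|
| Circle | $n/\log n$ | not treated |
| Circle and one irrelevant linear covariate | $(n/\log n)^{1/3}$ | not treated |
| Interval | $\sqrt n$ | $n/\log n$ |
| Cube $[-1,1]^d$ | $n^{1/(2d)}$ | $(n/\log n)^{1/d}$ |
| Cube with one target outlier | $\log n$ | $(n/\log n)^{1/d}$ |

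For example, take the interval and $K=\lceil n^{1/3}\rceil$. Unpenalized Gaussian weights have limiting coverage $0.90$. After one target point is added at $1.01$, the limit is $0.86$ for every penalty in (3) and every length scale $\ell\ge n^{-1/7}$. Matérn-$3/2$ weights with unit length scale and $\lambda=n^{-2}$ have limit $0.90$ in both cases.

## 5 DISCUSSION

Kernel eigenvalues determine what a given ridge suppresses. Once the ridge is free, the resolution of Gaussian balancing is set by the polynomial moments that the constrained weights cannot match. It therefore changes with the encoding of a covariate, with irrelevant covariates, and with individual observations. This gives a separation from Matérn balancing that survives arbitrary tuning of the penalty. It also gives a further reason to screen poorly supported target points, as Laghuvarapu et al. (2026) propose: one such point can change coverage for the whole population.

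**Limitations and future work.** The results are theoretical, and the thresholds are asymptotic with fixed dimension and cap. Theorem 2(i) asks for accuracy that quickly exceeds standard floating-point precision, so it describes the estimator rather than a practical solver. The negative results concern exact minimizers. They do not exclude success with length scales that shrink faster than allowed in Theorem 2(ii), and we do not claim that this cutoff is sharp. The exponent in Corollary 1 and the logarithm in Theorem 3 are not optimized. Fractional Sobolev orders would need a different localization argument.

---

## SUPPLEMENT

Throughout, $c,C>0$ are constants that do not depend on $n$, $K$ or polynomial degrees. "With high probability" means with probability tending to one. The *coefficient sum* of a polynomial is the sum of its absolute coefficients in the variables $x/R$.

## A RELATED WORK

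**Balancing and calibration.** The closest results are Theorem 2 and Proposition 3 of Anonymous (2027), which also supplies the response model. Yu & Szepesvári (2012) and Laghuvarapu et al. (2026) give upper bounds for kernel mean matching. Hirshberg et al. (2019) show, for unconstrained weights, that fitted balance can be better than a comparison with the true ratio suggests. Theorem 2(i) exploits the same phenomenon.

**Positive quadrature.** The square-root restriction on the degree of a positive rule on an interval is classical for equispaced nodes (Wilson, 1970). Deriving positive rules from sampling inequalities by duality goes back to Mhaskar et al. (2001). Neumayer et al. (2026) obtain exact rules with bounded positive weights on random nodes, including degree of order $(n/\log n)^{1/d}$ on spheres. Hayakawa (2026) bounds the error of simplex-constrained kernel quadrature. The existence half of Proposition 1 adapts this line of argument to an empirical target, using weighted inequalities in the style of Mastroianni & Totik (2000). The new step is the converse in Theorem 1, which shows that infeasibility restricts every penalized Gaussian solution.

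**Analyticity and localization.** Belkin (2018) and Karvonen & Oates (2026) discuss limitations of very smooth kernels in other problems. Polyanskiy & Wu (2020) bound the number of atoms of a one-dimensional mixture estimator by counting zeros in an analytic optimality condition. Theorem 1 is related in spirit, with a Remez inequality in place of zero counting. The exponential weight in Appendix E is the device of Agmon (1982).

## B PROOFS FOR THE OBSTRUCTION PRINCIPLE

Rescaling covariates and length scales, we take $R=1$ in this appendix.

### B.1 Gaussian functions and polynomials

**Lemma 1.** *For the kernel $k_\ell$, the following hold.*

*(a) If $\|u\|\le1$ and $M\ge1$, some polynomial of degree less than $M$ is within $\{2e/(\ell^2M)\}^{M/2}$ of $u$ on the unit ball.*

*(b) If $\tau=\ell^2L\ge N$ and $|\alpha|\le L$, then every $\pi\in\Delta$ satisfies*
$$|\nu_\pi x^\alpha|\le9^L\tau^{3L/2}D(\pi)+2\{e/(2\tau)\}^L.\tag{5}$$

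*Proof.* (a) The spectral measure of $k_\ell$ is $N(0,\ell^{-2}I)$. Every $M$th derivative of $u$ in a unit direction is therefore bounded by $\ell^{-M}\sqrt{(2M-1)!!}\le\ell^{-M}\sqrt{2^MM!}$. Apply Taylor's theorem and $M!\ge(M/e)^M$.

(b) Put $y=|x|^2/(2\ell^2)$ and $g=x^\alpha e^{-y}\sum_{j<L}y^j/j!$. On the unit ball,
$$|g-x^\alpha|\le y^L/L!\le\{e/(2\tau)\}^L.$$
Expanding $e^{x\cdot x'/\ell^2}$ in the kernel shows that $\|x^\beta e^{-y}\|\le\sqrt{\beta!}\,\ell^{|\beta|}$. For $|\beta|\le3L$, this is at most $(3\tau)^{3L/2}$. The polynomial $e^yg$ has degree at most $3L$ and coefficient sum at most $e^{N/(2\ell^2)}\le e^{L/2}$. Hence $\|g\|\le9^L\tau^{3L/2}$. Finally, $|\nu_\pi g|\le\|g\|D(\pi)$, and $\nu_\pi$ has total variation at most two. □

### B.2 Monotonicity of the weights

**Lemma 2.** *If $\pi$ minimizes (3) and $f_\pi(X_i)>f_\pi(X_j)$, then $\pi_i\ge\pi_j$.*

*Proof.* Suppose $\pi_i<\pi_j$, and move a small mass from $j$ to $i$. The new vector is a convex combination of $\pi$ and its transposition. It lies in $\Delta$ and has no larger penalty. The derivative of $D^2$ along this move is $-2\{f_\pi(X_i)-f_\pi(X_j)\}<0$, contradicting optimality. □

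### B.3 Proof of Theorem 1

Fix $\pi\in\mathcal G(\ell_0)$ with length scale $\ell$. The right side of (4) decreases in $\tau$, so we may take $\tau=\ell^2L$. Put $M=10L$.

**A lower bound on the discrepancy.** Since $L\ge L_1$, some $|\alpha|\le L$ has $|\nu_\pi x^\alpha|\ge e^{-L}$. For $\tau_0$ large, (5) gives
$$D(\pi)\ge\tfrac12(9e)^{-L}\tau^{-3L/2}\ge\tau^{-2L}.$$
Set $u=f_\pi/D(\pi)$. Then $\|u\|=1$ and $\nu_\pi u=D(\pi)$. As $\nu_\pi$ is a difference of probability measures on $\mathcal X$, the oscillation of $u$ on $\mathcal X$ is at least $\tau^{-2L}$.

**Polynomial approximation of level sets.** Lemma 1(a) supplies a polynomial $p$ of degree at most $M$ with $|u-p|\le\tau^{-5L}$ on $\mathcal X$. For every real $b$,
$$\sup_{\mathcal X}|p-b|\ge\tfrac12\tau^{-2L}-\tau^{-5L}\ge\tau^{-3L}.$$
Apply Assumption 1 with $\eta=\tau^{-1/5}$, for which $\eta^M=\tau^{-2L}$. It shows that the band $T_b=\{|p-b|\le\tau^{-5L}\}$ has $P(T_b)\le A\tau^{-\gamma/5}$. The complement of $T_b$ is a disjoint union of two polynomial positivity sets. Thus
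$$\widehat P(T_b)\le A\tau^{-\gamma/5}+2V_M.\tag{6}$$

For $w\in(0,B)$, let $I_w=\{i:n\pi_i>w\}$. If this set is nonempty, put $b=\min_{i\in I_w}u(X_i)$. By Lemma 2,
$$\{i:u(X_i)>b\}\subseteq I_w\subseteq\{i:u(X_i)\ge b\}.$$
Hence $I_w$ differs from $\{i:p(X_i)>b\}$ only at indices with $X_i\in T_b$.

**The score distribution.** We have
$$\widehat F_\pi(s)-F_{\rm src}(s)=\int_0^B\frac1n\sum_{i\in I_w}\big[\mathbf 1\{S_i\le s\}-F_{\rm src}(s)\big]\,dw.$$
Replacing a nonempty $I_w$ by $\{i:p(X_i)>b\}$ changes the integrand by at most the right side of (6). The resulting average is within $2V_M$ of its population version, whose absolute value is at most $\Gamma_M$. Integration proves (4). □

## C CRITICAL DEGREES IN THE OSCILLATORY MODEL

Take $\mathcal X$ to be the product of the $d_0$ circles and $d_1$ fixed intervals that contain $[-1,1]$ and the coordinates of any outlier.

### C.1 The terms in Theorem 1

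**Lemma 3.** *Assumption 1 holds with $A=CR$ and $\gamma=1/(2d)$. Moreover,*
$$\Gamma_M\le M/K,\qquad EV_M\le C\sqrt{M^d/n}.$$
*The same statements hold, with $d+1$ in place of $d$, after appending an independent coordinate with bounded support and density at most one. The constants $C$ depend only on the number of coordinates.*

*Proof.* Let $E$ be a subset of positive measure of an interval $I$. For algebraic polynomials of degree at most $M$, Remez (1936) gives
$$\sup_I|q|\le(4|I|/|E|)^M\sup_E|q|.$$
For trigonometric polynomials of degree at most $M$, the same inequality holds with factor $(C|I|/|E|)^{2M}$ (Nazarov, 1993). So for $\theta<1$, a nonzero polynomial in one of our coordinates is at most $\theta$ times its maximum, in absolute value, with probability at most $CR\theta^{1/(2M)}$.

We may assume $\eta<1$. Start at a maximizer of $|q|$ on $\mathcal X$ and replace its coordinates by random ones, one at a time. Take $\theta=\eta^{M/d}$. Except with probability $CRd\eta^{1/(2d)}$, each replacement retains more than a fraction $\theta$ of the current absolute value. This proves Assumption 1.

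With the other coordinates fixed, $\{t_1:q>0\}$ is a union of at most $2M+1$ intervals. On each, $|\int g_K\,dt_1/2|\le1/(\pi K)$. The bound on $\Gamma_M$ follows from (1).

Polynomials of degree at most $M$ span a space of dimension at most $(2M+1)^d$ on $\mathcal X$. The sets defining $V_M$ therefore have VC dimension at most $CM^d$. A class of VC dimension $v$ has expected uniform deviation at most $C\sqrt{v/n}$ (van der Vaart & Wellner, 1996, Sections 2.6 and 2.14). □

### C.2 A sampling inequality

Fix $\eta_0\in(0,1)$ with $1.8(1+\eta_0)<B(1-\eta_0)$. Call a finite partition of the support of $P$ *regular* if every cell $U$ has both $\widehat P(U)/P(U)$ and $\widehat Q(U)/Q(U)$ in $[1-\eta_0,1+\eta_0]$.

**Lemma 4.** *For a regular partition and any bounded measurable $G$,*
$$\int_{\operatorname{supp}P}G\,d\widehat Q-B\widehat PG_+\le-cP|G|+C\sum_UP(U)\operatorname{osc}_UG.\tag{7}$$

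*Proof.* Since $0.2\le dQ/dP\le1.8$, both $\widehat Q(U)$ and $B\widehat P(U)-\widehat Q(U)$ are at least $cP(U)$. This proves (7) when $G$ is constant on each cell. Replacing a general $G$ by its cell averages changes each integral by at most $C\sum_UP(U)\operatorname{osc}_UG$. □

We also use an elementary fact. If $\pi$ maximizes $\widehat P_\pi G$ over $\Delta$ and $b=\min\{G(X_i):\pi_i>0\}$, then
$$\pi_i=B/n\ \text{ when }G(X_i)>b,\qquad\pi_i=0\ \text{ when }G(X_i)<b.\tag{8}$$

Now pass to angles. Put $\phi_j=\pi t_j$ for periodic coordinates, and $t_j=\cos\phi_j$ with $\phi_j\in[0,\pi]$ for linear ones. The density of $P$ is proportional to $w(\phi)=\prod_{j\text{ linear}}|\sin\phi_j|$. A polynomial of degree at most $L$ becomes a trigonometric polynomial on the $d$-torus, of degree at most $L$ in each angle and even in each linear angle. Write $|\phi|$ for the maximum-coordinate distance from zero on the torus.

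**Lemma 5.** *Partition the angles into cubes of side $\delta$, with $\pi/\delta$ an integer. If $p$ has degree at most $L$ and $1\le L\le1/\delta$, then*
$$\sum_UP(U)\operatorname{osc}_Up\le CL\delta\,P|p|.$$

*Proof.* Let $\Lambda$ have Fourier coefficients $(2\pi)^{-d}\vartheta(k/L)$, where $\vartheta$ is smooth, compactly supported, and equal to one on $[-1,1]^d$. Then $p=p*\Lambda$, and Poisson summation gives $|\nabla\Lambda(\phi)|\le CL^{d+1}(1+L|\phi|)^{-2d-1}$. For any $\phi\in U$, it follows that
$$\operatorname{osc}_Up\le C\delta L^{d+1}\int|p(\psi)|(1+L|\phi-\psi|)^{-2d-1}d\psi.$$
Put $w_L(\psi)=\prod_{j\text{ linear}}(|\sin\psi_j|+1/L)$. Then $w(\phi)\le w_L(\psi)(1+L|\phi-\psi|)^d$. Multiplying by $w(\phi)$ and integrating in $\phi$ bounds the required sum by $CL\delta\int|p|w_L$.

A univariate trigonometric polynomial $T$ of degree at most $L$ has $\|T\|_\infty\le L\|T\|_1$. The set $\{|\sin\psi|<1/(16L)\}$ has length at most $1/(2L)$, so it carries at most half of $\|T\|_1$. Therefore $L^{-1}\int|T|\le32\int|T||\sin\psi|$. Applying this in each linear angle gives $\int|p|w_L\le C\int|p|w$. □

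### C.3 Proof of Proposition 1: exact balance

Let $L=o(K_*)$. In both designs we can choose $\delta$ so that $L\delta\to0$ and $1/\delta$ is of smaller order than the clean-design value of $K_*$.

Index a cell's position in each linear angle by $k_j\ge1$, counted from the nearer endpoint. Its probability under either law is at least $c\delta^{d_*}\prod_jk_j$. By Chernoff's inequality, the partition fails to be regular with probability at most
$$C\delta^{-d_0}\sum_{k\in\mathbb N^{d_1}}\exp\Big(-cn\delta^{d_*}\prod_jk_j\Big)\le C\delta^{-d_0}e^{-cn\delta^{d_*}}\longrightarrow0.$$
Here we used $\prod_jk_j\ge1+\sum_j(k_j-1)$. An outlier only multiplies the target cell frequencies by $n/(n+1)$.

On the regular event, Lemmas 4 and 5 bound the left side of (7) by $-cP|p|$ for all $p$ of degree at most $L$. Assumption 1, with a small fixed $\eta$, gives $\sup_{\mathcal X}|p|\le C^LP|p|$. In the outlier design, the extra point therefore contributes at most $C^LP|p|/n=o(1)P|p|$. So in both designs, with high probability,
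$$\widehat Qp\le B\widehat Pp_+\qquad\text{for all }p\text{ of degree at most }L.\tag{9}$$

If $e_L>0$, convex separation gives such a polynomial with $\widehat Qp>\max_\Delta\widehat P_\pi p$. By (8), this maximum equals $b+B\widehat P(p-b)_+$ for some $b$. That contradicts (9) for $p-b$. □

### C.4 Proof of Proposition 1: obstructions

Suppose $p$ has degree at most $CL$ and coefficient sum at most $C^L$, and that
$$\nu_\pi p\ge1/(2n)\qquad\text{for all }\pi\in\Delta.\tag{10}$$
Then $e_{\lceil CL\rceil}\ge C^{-L}/(2n)$, so $L_1\le C'(L+\log n)$. Since $K_*\ge\log n$ for large $n$, it suffices to construct such a $p$, with high probability, when $L/K_*\to\infty$ sufficiently slowly.

**One outlier.** Let $z$ be its out-of-range coordinate. Take the Chebyshev polynomial $T_L$ in that coordinate, with $L$ even. It is bounded by one at all other observations, while $T_L(z)\ge e^{cL}/2$. Hence $\nu_\pi T_L\ge e^{cL}/(2n+2)-2\ge1$ for large $n$.

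**A localized polynomial.** For the clean design, fix a center $\phi^\circ$ and define
$$b_L(\phi)=\prod_{j=1}^d\Big\{\frac{\sin(L\phi_j/2)}{L\sin(\phi_j/2)}\Big\}^{4d},\qquad p(\phi)=\sum_\sigma b_L(\sigma\phi-\phi^\circ),$$
where $\sigma$ ranges over sign changes of the linear angles. This is a bounded trigonometric polynomial of degree $O(L)$, even in the linear angles. Substitute $T_k(t_j)$ for $\cos k\phi_j$ in linear coordinates, and expand $(\cos\phi_j\pm\mathrm i\sin\phi_j)^k$ in periodic ones. This writes $p$ as a polynomial in $x$ with the required degree and coefficient sum.

When the linear angles of $\phi$ and $\phi^\circ$ lie in $[0,\pi]$, we have $|\sigma\phi-\phi^\circ|\ge|\phi-\phi^\circ|$. Consequently,
$$0\le p(\phi)\le C(1+L|\phi-\phi^\circ|)^{-4d},\qquad p(\phi^\circ)\ge1,\qquad p(\phi)\ge c\ \text{ if }|\phi-\phi^\circ|\le1/L.$$
Write $Z_j$ for the target covariates. Because of the cap, (10) follows from
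$$\sum_jp(Z_j)-B\sum_ip(X_i)\ge\tfrac12.\tag{11}$$

**No periodic coordinates.** Let $\phi^\circ$ be the target observation nearest to the corner $\phi=0$. Since $Q(|\phi|\le r)\ge cr^{2d}$ for $r\le\pi$, we have $|\phi^\circ|=O_p(1/K_*)$. Using $w(\phi)\le(|\phi^\circ|+|\phi-\phi^\circ|)^d$, we obtain
$$nPp\le CnL^{-d}(|\phi^\circ|+1/L)^d=O_p\{(K_*/L)^d\}.$$
Markov's inequality, conditional on the target sample, gives $\sum_ip(X_i)=o_p(1)$. As $\sum_jp(Z_j)\ge1$, (11) holds with high probability.

**At least one periodic coordinate.** A ball of radius $r\le\pi$ whose center has all linear angles zero has probability of order $r^{d_*}$. Put $r_0=c_0/K_*$. Along one periodic angle, place order $1/r_0$ disjoint such balls of radius $r_0$. For $c_0$ small, their common source probability $\mu$ satisfies $n\mu\le(\log n)/(4d_*)$.

The expected number of balls containing no source point is then at least $cK_*n^{-1/(2d_*)}\to\infty$. The emptiness indicators have nonpositive covariances, because $(1-2\mu)^n\le(1-\mu)^{2n}$. By Chebyshev's inequality, some ball is empty with high probability. Let $\phi^\circ$ be the center of the first empty ball.

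Chernoff's inequality and a union bound show that, with high probability, the ball of radius $2^kr_0$ around each of the centers contains at most $C2^{kd_*}\log n$ source points, for every $k\ge0$. Summing over dyadic shells and using $4d>d_*$ gives
$$\sum_ip(X_i)\le C(\log n)(K_*/L)^{4d}.$$
The target sample is independent of $\phi^\circ$. Its count within distance $1/L$ is binomial with mean at least $c(\log n)(K_*/L)^{d_*}$, which diverges if $L/K_*$ grows slowly enough. With high probability, therefore,
$$\sum_jp(Z_j)\ge c(\log n)(K_*/L)^{d_*}.$$
This diverges and dominates the source sum, proving (11). □

## D PROOFS OF THE GAUSSIAN COVERAGE THRESHOLDS

### D.1 From balance to coverage

**Lemma 6.** *Suppose that $\pi\in\Delta$ depends only on covariates, that outliers form a vanishing fraction of the target sample, and that $\nu_\pi g_K\xrightarrow{p}0$. Then $\operatorname{cov}(\pi)\xrightarrow{p}0.90$.*

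*Proof.* We evaluate $g_K$ at outliers by its defining formula. Since $\widehat Qg_K\xrightarrow{p}0.4$, equation (1) gives $\widehat P_\pi h_s\xrightarrow{p}F_{\rm tar}(s)$. Given all covariates, $\widehat F_\pi(s)$ has mean $\widehat P_\pi h_s$ and variance at most $B/n$. Thus $\widehat F_\pi(s)\xrightarrow{p}F_{\rm tar}(s)$ for each $s$. The limit is continuous, and strictly increasing at its $0.90$-quantile. □

### D.2 Proof of Theorem 2

(i) Choose integers $J,L\to\infty$ with $K=o(J)$, $J=o(L)$ and $L=o(K_*)$. By Proposition 1, with high probability some element of $\Delta$ balances all polynomials of degree at most $L$. By Lemma 1(a), its discrepancy is at most $2(C/L)^{L/2}$. Inequality (2) then gives $D(\pi)\le L^{-L/3}$ for large $n$.

There is a polynomial of degree at most $J$ and coefficient sum at most $e^J$ that is within $o(1)$ of $g_K$ on $\mathcal X$. If $t_1$ is periodic, use $g_K=\operatorname{Re}(\cos\pi t_1+\mathrm i\sin\pi t_1)^K$. If $t_1$ is linear, use the Taylor polynomial, which has coefficient sum at most $e^{\pi RK}$ and error at most $(\pi RK)^J/J!$. Applying (5) at degree $J$ gives
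$$|\nu_\pi g_K|\le e^J\big\{(CJ)^{3J/2}L^{-L/3}+2(C/J)^J\big\}+o(1)\longrightarrow0.$$
Lemma 6 completes the proof.

(ii) In every design, $K_*=o(n^{1/d})$. We can therefore choose $L$ with
$$L/K_*\to\infty,\qquad\ell_n^2L\to\infty,\qquad L=o\{\min(K,n^{1/d})\}.$$
Proposition 1 gives $L\ge L_1$ with high probability. By Lemma 3, the right side of (4) tends to zero in probability. Since $F_{\rm src}$ has slope $1/2$ near $2.8$, the cutoffs $\widehat q_\pi$ converge to $2.8$ uniformly over $\mathcal G(\ell_n)$. The claim follows from continuity of $F_{\rm tar}$. □

### D.3 Proof of Corollary 1

Conditioning all $2n$ normal values to lie in $[-2\sqrt{\log n},2\sqrt{\log n}]$ changes the law of the data by $o(1)$ in total variation. We may therefore establish high-probability events under either law. Under the conditioned law, Lemma 3 applies with $R^2=d+4\log n$ and $\gamma=1/(2d+2)$.

Let $W$ be the largest normal value in the target sample, and let $\Phi$ be the standard normal distribution function. Then $n\{1-\Phi(W)\}=O_p(1)$, and $0\le W\le2\sqrt{\log n}$ with high probability. For $y\ge0$ we have $\Phi'(y)\le(1+y)\{1-\Phi(y)\}$. The conditional expected number of source values within $1/\log n$ of $W$ is thus $O_p\{(\log n)^{-1/2}\}$. With high probability there is none.

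In the normal coordinate $y$, take
$$p(y)=\{1-(y-W)^2/(4R^2)\}^J,\qquad J=\lceil C\log^4n\rceil.$$
This polynomial has coefficient sum at most $2^J$ and is nonnegative on the data. It equals one at $W$ and is at most $n^{-2}$ at every source point. Hence (10) holds, and $L_1\le C\log^4n$.

Apply Theorem 1 with $\ell_0=1/\log n$ and $L=\lceil(\log n)^{5d+9}\rceil$. Then $\tau$ has order $(\log n)^{5d+6}$, so $A\tau^{-\gamma/5}=O\{(\log n)^{-1/(10d+10)}\}$. The other two terms vanish by Lemma 3. Conclude as in Theorem 2(ii). □

## E PROOF OF THEOREM 3

The reciprocal Matérn spectrum is a positive multiple of $(c+|\omega|^2)^m$. The RKHS is therefore $H^m(\mathbb R^d)$, with inner product
$$\langle f,g\rangle=\sum_{|\alpha|\le m}a_\alpha\int\partial^\alpha f\,\partial^\alpha g,\qquad a_\alpha>0.\tag{12}$$

### E.1 A Sobolev sampling inequality

Partition $[-1,1]^d$ into cubes of side $\delta$, grouped into blocks of side $J\delta$ for a fixed integer $J$. If $\delta$ is of order $(\log n/n)^{1/d}$ with a large enough constant, Chernoff's inequality makes the partition regular with high probability. The outliers change cell frequencies only by a factor $1-o(1)$.

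Let $G\in H^m$. On a block $U'$, the Bramble–Hilbert lemma gives a polynomial $q$ of degree less than $m$ with
$$\sup_{U'}|G-q|\le C(J\delta)^{m-d/2}|G|_{H^m(U')}.$$
By scaling and equivalence of norms on polynomials of degree less than $m$, the oscillation of $q$ on any cell is at most $C/J$ times the average of $|q|$ on $U'$. Summing over blocks and applying Cauchy–Schwarz gives
$$\sum_UP(U)\operatorname{osc}_UG\le(C/J)P|G|+C(J\delta)^m\|G\|,$$
with $C$ independent of $J$. Fix $J$ large. Lemma 4 then yields, simultaneously for all $G\in H^m$,
$$\widehat QG-B\widehat PG_+\le-c\int_{[-1,1]^d}|G|+C\delta^m\|G\|+\sup_{x\notin[-1,1]^d}|G(x)|.\tag{13}$$

### E.2 Localization of the unpenalized solution

Let $\pi^0$ minimize $D$, and write $\nu=\nu_{\pi^0}$, $f=f_{\pi^0}$ and $D_0=D(\pi^0)$. The normalized true ratios are feasible with high probability because $B>1.8$. Second-moment bounds in the RKHS show that their discrepancy is $O_p(n^{-1/2}+n^{-\epsilon})$, so the same bound holds for $D_0$. With $\kappa=\log^2n$, this gives
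$$\kappa^{2m}D_0\xrightarrow{p}0.\tag{14}$$

By first-order optimality, $\pi^0$ maximizes $\widehat P_\pi f$ over $\Delta$. Let $b$ be its threshold in (8), and put $F=f-b$. Since $|f|\le D_0$, we have $|b|\le D_0$ and $|F|\le2D_0$.

Fix $\theta\in(0,1/4)$ and let $\mathcal I_\theta=[-1+\theta,1-\theta]^d$. Constants may now depend on $\theta$. Choose a smooth $\rho\ge0$, with bounded derivatives of every positive order, that vanishes on $\mathcal I_\theta$ and is at least $1+|x|$ outside the cube. Define
$$\chi=e^{-\kappa\rho},\qquad G=\chi F\in H^m,\qquad I=\int_{\mathbb R^d}\chi^2|F|.$$
Then $\|G\|_2^2\le2D_0I$. We estimate $\nu(\chi G)$ from both sides.

**Upper bound.** By (8), $\widehat P_{\pi^0}(\chi^2F)=B\widehat P(\chi^2F)_+$. Outside the cube, both the supremum and the integral of $\chi^2|F|$ are at most $Ce^{-\kappa}$. Hence (13) gives
$$\nu(\chi G)\le-cI+C\delta^m\|\chi G\|+Ce^{-\kappa}.\tag{15}$$

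**Lower bound.** For $|\alpha|\le m$, Leibniz's rule gives $\chi^{\mp1}\partial^\alpha(\chi^{\pm1}G)=\partial^\alpha G+E_\alpha^\pm$. For every $\eta>0$, Sobolev interpolation shows that
$$\|E_\alpha^\pm\|_2\le C\sum_{j=1}^m\kappa^j\|G\|_{H^{m-j}}\le\eta\|G\|+C_\eta\kappa^m\|G\|_2.\tag{16}$$
Since $f=\chi^{-1}G+b$, formula (12) gives
$$\nu(\chi G)=\langle f,\chi G\rangle=\sum_\alpha a_\alpha\int(\partial^\alpha G+E_\alpha^-)(\partial^\alpha G+E_\alpha^+)+a_0b\int\chi G.$$
The last term is at most $a_0D_0I$ in absolute value. Taking $\eta$ small, and using Young's inequality and $\|G\|_2^2\le2D_0I$, we obtain
$$\nu(\chi G)\ge\tfrac12\|G\|^2-C\kappa^{2m}D_0I.\tag{17}$$

**Comparison.** As $\chi\le1$, (16) also gives $\|\chi G\|\le C(\|G\|+\kappa^m\|G\|_2)$. The middle term of (15) is therefore at most $\frac14\|G\|^2+2\kappa^{2m}D_0I+C\delta^{2m}$. Combining (15) and (17) yields
$$\tfrac14\|G\|^2+(c-C\kappa^{2m}D_0)I\le C\delta^{2m}+Ce^{-\kappa}.$$
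By (14), the coefficient of $I$ is nonnegative with high probability. Also $e^{-\kappa}=o(\delta^{2m})$. Thus, with high probability,
$$\|G\|\le C\delta^m.\tag{18}$$

### E.3 Coverage of the penalized fit

Let $0\le\zeta\le1$ be smooth, supported in $\mathcal I_\theta$, and equal to one on $\mathcal I_{2\theta}$. Then $\|\zeta g_K\|\le CK^m$. On $\mathcal I_\theta$ we have $f=G+b$, so (12) and (18) give
$$|\nu(\zeta g_K)|=\Big|\langle G,\zeta g_K\rangle+a_0b\int\zeta g_K\Big|\le C(K\delta)^m+CD_0=o_p(1).$$

Now let $\pi$ be a $(\lambda,\xi)$-fit. The function $f$ is the point of smallest norm in the convex set $\{f_{\pi'}:\pi'\in\Delta\}$. Together with (2), this implies
$$\|f_\pi-f\|^2\le D^2(\pi)-D_0^2\le B\lambda+\xi=o(K^{-2m}).$$
Hence $\nu_\pi(\zeta g_K)=o_p(1)$. Finally,
$$|\nu_\pi\{(1-\zeta)g_K\}|\le\widehat Q(\mathcal I_{2\theta}^c)+B\widehat P(\mathcal I_{2\theta}^c)\le2d(1.8+B)\theta+o_p(1).$$
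Since $\theta$ is arbitrary, $\nu_\pi g_K\xrightarrow{p}0$. Lemma 6 proves the theorem. □
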